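# Optimal Counterfactual Fairness without a Causal Graph: Diffuse Effects Identify Fair Predictions but Not Counterfactuals

Claude

*Autonomous unpublished manuscript*

## Abstract

A biased pretrained model can be made counterfactually fair by averaging its factual and counterfactual predictions. Existing guarantees for this method need accurate counterfactuals, which observational data generally cannot supply. We show that accurate counterfactuals are unnecessary in a nonparametric class of *diffuse* causal models. In these models the graph is unknown and the sensitive attribute may change all $d$ mechanisms, but the Jacobian of its effect has operator norm $O(\eta)$. Counterfactuals are then ambiguous at scale $\eta\sqrt d$. Nevertheless, for every $L$-Lipschitz pretrained model, every diffuse generator that fits the data recovers the oracle fair predictor to within $O(L\min\{\eta\sqrt d,\sqrt\eta\})$, and this rate is minimax optimal. The proof rests on a new dimension-free inequality for measure-preserving maps. For Gaussian noise and small $\eta$, we also learn the fair predictor with no generator at all. The number of unpaired samples is polynomial in $d$, and is independent of $d$ under an overlap condition.

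## 1 Introduction

Counterfactual Fairness (CF) asks that a person receive the same prediction in the actual world and in the world where their sensitive attribute is different (Kusner et al., 2017). For invertible causal models, Zhou et al. (2024a) found the most accurate predictor with this property. It averages the Bayes predictor over a person and their counterfactual. Their algorithm, Postprocessing for CF (PCF), applies this formula to any pretrained model.

The formula needs the counterfactual map $G$. When the causal graph is unknown, Zhou et al. (2024a) fit a generator $\hat G$ under a sparsity constraint. They point out that a good fit does not ensure correct counterfactuals, and they ask how the search space should be narrowed. They also conjecture that unfairness is controlled by the Lipschitz constant $L$ of the model and the counterfactual error. Zhou et al. (2024c) proved this, with the bound $L\sup|G-\hat G|$. That bound is useful only when $G$ is nearly identified. We therefore ask: *can fitting the observed data guarantee fair and accurate predictions when the counterfactuals remain badly unidentified?*

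We prove that it can, when the effect of the sensitive attribute is spread over many directions. As an illustration, take $\eta=d^{-1/4}$ in Definition 2.1 below. Two indistinguishable models can then have counterfactuals at distance of order $d^{1/4}$, so the existing bound diverges. Correcting each feature separately can leave unfairness of order $Ld^{1/4}$. Yet PCF with *any* diffuse generator that fits the data is within $O(Ld^{-1/8})$ of the oracle. Such a generator may move each person far from their true counterfactual, but no Lipschitz function changes much as a result.

Our contributions are the following.

1. We prove that a map which preserves a strongly log-concave law, and whose Jacobian is near the identity in operator norm, nearly preserves every Lipschitz function (Theorem 4.1).
2. We deduce fairness and accuracy guarantees for PCF that involve neither the dimension nor the counterfactual error (Theorem 4.2). A matching lower bound holds in every dimension $d\ge2$ (Theorem 3.1).
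3. For Gaussian noise, we give finite-sample algorithms that never generate a counterfactual (Theorem 4.4).

## 2 Preliminaries

### 2.1 Notation

The sensitive attribute $A\in\{0,1\}$ has probabilities $\pi_0,\pi_1$ and is independent of the exogenous noise $U\in\mathbb R^d$. A person's features in group $a$ are $X_a=F_a(U)$, where $F_a$ is invertible. We write $P_a$ for the law of $X_a$. We observe $A$, $X=X_A$ and a target $Y$. The counterfactual map is $G=F_1\circ F_0^{-1}$.

We use $|\cdot|$ for the Euclidean norm of a vector or tensor, $\|\cdot\|_{\rm op}$ for the operator norm, and $\nabla F$ for the Jacobian. The standard Gaussian law is $\gamma$. The letters $c,C$ denote positive absolute constants.

### 2.2 Counterfactual Fairness

**Metrics.** The Total Effect of a predictor $\psi$ is
$$\mathrm{TE}(\psi)=\mathbb E|\psi(X_0,0)-\psi(X_1,1)|,$$
and $\psi$ is counterfactually fair when $\mathrm{TE}(\psi)=0$. Norms $\|\psi\|_p$ of predictors are taken under the law of $(X,A)$.

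**PCF (Zhou et al., 2024a).** Let $\phi$ be a pretrained model and put $\phi_a=\phi(\cdot,a)$. We call $\phi$ $L$-Lipschitz if both $\phi_a$ are. For an invertible generator $\hat G$, PCF returns
$$\phi^{\hat G}(x,0)=\pi_0\phi_0(x)+\pi_1\phi_1(\hat Gx),\qquad \phi^{\hat G}(x,1)=\phi^{\hat G}(\hat G^{-1}x,0).$$
Our target is the *oracle* $\phi^G$, which has zero TE. If $\phi$ is the Bayes predictor, then $\phi^G$ minimizes squared loss and cross-entropy among fair predictors (Zhou et al., 2024a, Theorem 4.2).

### 2.3 Diffuse Models

**Definition 2.1.** *A $C^1$ map $F:\mathbb R^d\to\mathbb R^d$ is $\eta$-diffuse if $\|\nabla F-I\|_{\rm op}\le\eta$ everywhere. A causal model is $\eta$-diffuse if $F_0$ and $F_1$ are, and $U$ has law $\mu=e^{-V}dx$ with $\nabla^2V\succeq I$.*

We take $0<\eta\le1/10$, so all diffuse maps below are diffeomorphisms. We assume that $V$ is smooth, with bounded derivatives of each order $\ge2$. These derivative bounds enter none of our estimates.

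For example, structural equations $X=g_A(X)+U$ give $\eta$-diffuse maps whenever each $g_a$ is $C^1$ and $\eta/(1+\eta)$-Lipschitz. The graph may be dense or cyclic, and every mechanism may change. Mean shifts are unrestricted, and the remainder of the effect can have size $\eta\sqrt d$. The coordinates of $U$ may be strongly dependent, and $\mu$ need not be known.

With Gaussian noise, arbitrarily strong effects on individual features can be added. Recall that a feature's *normal score* is the standard normal quantile of its within-group rank.

**Proposition 2.2.** *Let $U\sim\gamma$ and let $F_a$ be $\eta$-diffuse. Suppose we observe $\Lambda_a(F_a(U))$, where $\Lambda_a$ applies an unknown strictly increasing function to each coordinate. Then the vector of normal scores is a $\frac{2\eta}{1-\eta}$-diffuse function of $U$.*

In that case our results apply to the normal scores, with $L$ measured in those coordinates. Appendix B contains all proofs.

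## 3 Limits of Counterfactual Estimation

We first show that diffuse effects can be neither identified nor ignored.

**Setup.** Let $\pi_0=\pi_1=1/2$, $U\sim\gamma$ and $F_0=\mathrm{id}$. Split the features into $N=\lfloor d/2\rfloor$ pairs, leaving any last feature unchanged. Let $F_1$ act on every pair by the same matrix, either
$$M_\to=\begin{pmatrix}1&0\\ \sin\eta&\cos\eta\end{pmatrix}\quad\text{or}\quad M_\leftarrow=\begin{pmatrix}\cos\eta&\sin\eta\\0&1\end{pmatrix}.$$
This defines two acyclic linear Gaussian models that disagree about the direction of the edge within each pair. Call their counterfactual maps $G_\to$ and $G_\leftarrow$.

**Theorem 3.1.** *For $d\ge2$, both models are $\eta$-diffuse and have the same $P_0$ and $P_1$. Moreover:*

1. $\mathbb E|G_\to X_0-G_\leftarrow X_0|^2\ge c\eta^2d$.
2. *Every feature is $N(0,1)$ in both groups. Yet some $L$-Lipschitz $\phi$ has $\mathrm{TE}(\phi^{\rm id})\ge cL\eta\sqrt d$ in both models.*
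3. *For some $L$-Lipschitz $\phi$, the distance $\|\phi^{G_\to}-\phi^{G_\leftarrow}\|_1$ and the TE of $\phi^{G_\to}$ in the second model are both at least $cL\min\{\eta\sqrt d,\sqrt\eta\}$.*

**Conclusion.** By part 1, even unlimited data cannot make the bound $L\sup|G-\hat G|$ smaller than $cL\eta\sqrt d$ in both models. By part 2, mean centering and featurewise quantile matching, which give $\hat G=\mathrm{id}$ here, can really be that unfair. Part 3 limits every method, but it stops growing once $d$ exceeds $1/\eta$. We show next that it is attained.

## 4 Fair Algorithms without Identified Counterfactuals

### 4.1 Fitting a Diffuse Generator

Two generators that fit the same data differ by a measure-preserving map. The following inequality controls such maps, and it allows for an imperfect fit.

**Theorem 4.1.** *Let $U\sim\mu$, with $\mu$ as in Section 2.3. Let $S$ be a bi-Lipschitz $C^1$ diffeomorphism of $\mathbb R^d$ with Jacobian $J$. Suppose that the density $r$ of $S(U)$ relative to $\mu$ is $C^1$, and put*
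$$\omega=\mathbb E\big\|J(U)+J(U)^{-\top}-2I\big\|_{\rm op},\qquad \mathcal I=\mathbb E|\nabla\log r(S(U))|^2.$$
*Then every $L$-Lipschitz function $f$ satisfies*
$$\big(\mathbb E|f(S(U))-f(U)|^2\big)^{1/2}\le L\big(\sqrt\omega+\sqrt{\mathcal I}\big).$$

If $S$ preserves $\mu$, then $\mathcal I=0$. The direct Lipschitz estimate would involve $|S(U)-U|$, which can be of order $\omega\sqrt d$.

The inequality suggests constraining the generator in operator norm. Invertible residual networks impose this constraint through spectral normalization (Behrmann et al., 2019). Let $p_1$ and $\hat p_1$ be the densities of $X_1$ and $\hat G(X_0)$. We measure fit by the score-matching error
$$\varepsilon^2=\mathbb E|\nabla\log(p_1/\hat p_1)(X_1)|^2,$$
with $\varepsilon=\infty$ if the ratio is not $C^1$. This quantity depends only on $\hat G$ and the observed distributions.

> **Algorithm 1: PCF with a diffuse generator**
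>
> **Step 1.** Among $3\eta$-diffuse maps, choose $\hat G$ with small $\varepsilon$.
>
> **Step 2.** Return $\phi^{\hat G}$.

The true $G$ is $3\eta$-diffuse, so $\varepsilon=0$ is attainable. It does not matter which solution Step 1 finds.

**Theorem 4.2.** *Let the model be $\eta$-diffuse, let $\hat G$ be any $3\eta$-diffuse map, and let $\phi$ be any $L$-Lipschitz model. With $\delta=L(6\sqrt\eta+3\varepsilon)$,*
$$\mathrm{TE}(\phi^{\hat G})\le\delta,\qquad \|\phi^{\hat G}-\phi^G\|_2\le\delta/2.$$
*If $\varepsilon=0$, both bounds also hold with $\delta=CL\eta\sqrt d$.*

If $\phi$ is the Bayes predictor, the root mean squared error of $\phi^{\hat G}$ therefore exceeds that of the best fair predictor by at most $\delta/2$. A single generator serves all Lipschitz models. Together with Theorem 3.1(3) and the triangle inequality, the theorem determines the cost of the missing causal knowledge.

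**Corollary 4.3.** *Let $d\ge2$ and $\pi_0=\pi_1$. Among all rules that map $(P_0,P_1,\phi)$ to a predictor $\psi$, the least worst-case value of $\|\psi-\phi^G\|_1$, over $\eta$-diffuse models and $L$-Lipschitz $\phi$, is*
$$\Theta\big(L\min\{\eta\sqrt d,\sqrt\eta\}\big).$$

Labels do not help, since the lower bound allows $Y=\phi(X,A)$.

### 4.2 Postprocessing without a Generator

Step 1 is a nonparametric fit in $d$ dimensions. For Gaussian noise it can be skipped. Given a test point $(x,a)$, put $b=1-a$. We estimate the value of $\phi_b$ at the counterfactual by a *signed* combination of its values at mixtures of $x$ with other people's features.

Fix an integer $D$. Define $\beta_0,\dots,\beta_D$ by $\sum_j\beta_jt^j=\sum_{k=0}^D(1-t)^k$. Put $\rho_l=lD^{-3D-1}$ for $0\le l\le D$. Let $c_{jl}$ be the Lagrange weights determined by
$$\sum_{l=0}^Dc_{jl}\rho_l^k=(j+2)^{k/2},\qquad 0\le j,k\le D.$$

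> **Algorithm 2: Signed mixup**
>
> **Step 1.** For each $a$, store $n$ independent blocks. A block consists of independent $W'\sim P_b$, $W_1,\dots,W_D\sim P_a$ and $Z\sim\gamma$.
>
> **Step 2.** On input $(x,a)$, compute for each block
> $$\xi(x)=\sum_{j,l=0}^D\beta_jc_{jl}\,\phi_b\Big(\rho_l\frac{x+W'+W_1+\dots+W_j}{\sqrt{j+2}}+\sqrt{1-\rho_l^2}\,Z\Big).$$
>
> **Step 3.** Return $\hat\phi(x,a)=\pi_a\phi_a(x)+\pi_b\bar\xi(x)$, where $\bar\xi$ is the average over blocks.

For groups with little overlap we use a *moment variant*. Let $H_\alpha$ be the orthonormal Hermite polynomials, and set
$$\hat\Psi_{a,\alpha}(x)=\mathrm{Re}\sum_{j=0}^D\beta_jH_\alpha(x+W_1+\dots+W_j+\mathrm i\sqrt j\,Z).$$
Define $\hat\Psi_{b,\alpha}$ in the same way from $D$ fresh samples of $P_b$ and a fresh $Z$. In Step 2, use
$$\xi(x)=\phi_b(W')\sum_{|\alpha|\le D}\hat\Psi_{b,\alpha}(W')\hat\Psi_{a,\alpha}(x).$$

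**Theorem 4.4.** *Let $\tau\in(0,1)$, $B,L\ge1$ and $D=\lceil(8BL/\tau)^2\rceil$. Let the model be $\eta$-diffuse with $U\sim\gamma$ and $\eta\le D^{-2D}$. Let $\phi$ be $L$-Lipschitz with values in $[0,1]$. Then*
$$\mathbb E\,\mathrm{TE}(\hat\phi)\le\tau,\qquad \mathbb E\|\hat\phi-\phi^G\|_1\le\tau,$$
*with expectation over the blocks, in each of the following cases.*

*(a) All feature means in both groups lie in $[-1,1]$, and the moment variant is used with $n\ge(dD)^{CD}$. Here one may take $B=1$.*

*(b) $\int(dP_a/d\gamma)^2d\gamma\le B^2$ for both groups, and Algorithm 2 is used with $n\ge D^{CD^2}$.*

At fixed accuracy, (a) gives polynomial sample size and running time. In (b), the numbers of samples and of calls to $\phi$ do not depend on $d$. For large $d$, case (b) includes the models of Section 3 with $\eta=d^{-1/2}$, since there $\int(dP_1/d\gamma)^2d\gamma=(\cos\eta)^{-2N}\le2$. In these models infinite data leave a constant counterfactual error, while a bounded sample learns the fair predictor to accuracy $\tau$.

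## 5 Conclusion and Future Works

For diffuse effects, fitting the observed distribution suffices for near-optimal counterfactual fairness. No graph, ordering or counterfactual pair is needed, and the remaining error is determined up to an absolute constant.

The results have limits. Like other cross-world assumptions, diffuseness cannot be verified from observational data. It must hold in known coordinates or in normal scores, so unknown nonlinear mixing and categorical descendants of $A$ are not covered. It neither implies nor follows from sparsity. Theorem 4.4 assumes standard Gaussian noise, and its dependence on $L/\tau$ is far too large for practice. Improving that dependence, and combining diffuse effects with a few strong interactions, are natural next steps.

## A Related Works

**Counterfactual Fairness.** The closest result is the bound $\mathrm{TE}\le L\sup|G-\hat G|$ of Zhou et al. (2024c). Generali Lince et al. (2026) obtain finite-sample postprocessing guarantees when a known function recovers the latent variable. Zuo et al. (2022) select non-descendants of $A$ from a partially known graph. Chen et al. (2024) use centering and marginal quantile matching, whose limits for diffuse models are shown by Theorem 3.1(2).

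**Counterfactual Identification.** Counterfactual maps have been identified through monotonicity or covariate heterogeneity (Nasr-Esfahany et al., 2023; Braun et al., 2026), optimal transport structure (De Lara et al., 2024; De Sousa Ribeiro et al., 2025), auxiliary environments (Montagna & Locatello, 2026), and Jacobian sparsity with an aligned pair (Shrestha et al., 2026). Zhou et al. (2024b) bound counterfactual error using intervention sparsity. Braun et al. (2026) describe the remaining ambiguity as a group of measure-preserving maps. We leave that ambiguity in place and bound its action on predictors. Dense effects are also known to help in a different problem, linear deconfounding (Ćevid et al., 2020).

**Tools.** Synchronous coupling and semigroup interpolation are classical (see Bakry et al., 2014), as are the Kostlan random polynomials used in Appendix B.2. The polynomials $K_a^{-1}H_\alpha$ in Appendix B.5 are Appell polynomials (Avram & Taqqu, 1987). Iterating the Poincaré inequality over derivatives is familiar from higher-order concentration (Bobkov et al., 2019). The name mixup comes from Zhang et al. (2018). To our knowledge, Theorem 4.1 is new.

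## B Proofs

We use the Poincaré inequality $\mathrm{Var}_\mu f\le\int|\nabla f|^2d\mu$, which holds when $\nabla^2V\succeq I$. We also use standard Gaussian facts (Bakry et al., 2014). Let $Z\sim\gamma$, write $\|\cdot\|_\gamma$ for the $L^2(\gamma)$ norm, and let $\Pi_k$ project onto Hermite degree $k$.

- The operator $T_\rho f(x)=\mathbb Ef(\rho x+\sqrt{1-\rho^2}Z)$ equals $\sum_k\rho^k\Pi_k$. If $f$ is real and $|f|\le1$, then $T_\rho f$ is $(1-\rho^2)^{-1/2}$-Lipschitz.
- An $L$-Lipschitz $f$ satisfies $\|f-\Pi_{\le D}f\|_\gamma\le L/\sqrt D$.
- A polynomial $q$ of degree at most $D$ satisfies $\mathrm{Var}_\gamma q=\sum_{k\ge1}|\mathbb E\nabla^kq(Z)|^2/k!$, and $\|\nabla^kq\|_\gamma^2\le D^k\,\mathrm{Var}_\gamma q$ for $k\ge1$.
- $H_\alpha(y)=(\alpha!)^{-1/2}\,\mathbb E(y+\mathrm iZ)^\alpha$.

### B.1 Proof of Proposition 2.2

Let $\psi$ be coordinate $i$ of $F_a$. It is $(1+\eta)$-Lipschitz, and $\partial_i\psi\ge1-\eta$. Put $E_s=\{\psi\le s\}$ and $\Gamma(s)=\Phi^{-1}(\gamma(E_s))$, where $\Phi$ is the normal distribution function. The normal score equals $\Gamma(\psi(U))$, whatever $\Lambda_a$ is. Conditioning on the other coordinates of $U$ shows that $\psi(U)$ has a continuous positive density, so $\Gamma$ is $C^1$.

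For $t>0$, the $t$-neighborhood of $E_s$ lies in $E_{s+(1+\eta)t}$. Gaussian isoperimetry therefore gives $\Gamma(s+(1+\eta)t)\ge\Gamma(s)+t$.

We also have $E_{s+(1-\eta)t}-te_i\subseteq E_s$. By the Neyman–Pearson lemma, translating a set by a distance $t$ lowers $\Phi^{-1}(\gamma(\cdot))$ by at most $t$. Hence $\Gamma(s+(1-\eta)t)\le\Gamma(s)+t$.

Thus $(1+\eta)^{-1}\le\Gamma'\le(1-\eta)^{-1}$. The Jacobian of the normal scores is $\Delta\nabla F_a$, where $\Delta$ is diagonal with entries in this range. In the decomposition $\Delta\nabla F_a-I=\Delta(\nabla F_a-I)+(\Delta-I)$, each term has norm at most $\eta/(1-\eta)$. ∎

### B.2 Proof of Theorem 3.1

Both matrices are at operator distance $2\sin(\eta/2)\le\eta$ from $I$. Both give unit variances and correlation $\sin\eta$, so the observed distributions agree.

**Part 1.** The expectation equals $N|M_\to-M_\leftarrow|^2=8N\sin^2(\eta/2)$.

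**Part 2.** Define $x^\pm\in\mathbb R^N$ by $x^\pm_i=(x_{2i-1}\pm x_{2i})/\sqrt2$. Take $\phi_0=\phi_1=L(|x^+|-|x^-|)/\sqrt2$, which is $L$-Lipschitz and satisfies $\phi^{\rm id}=\phi$. Its mean under $P_0$ is zero. Under $P_1$ we have $x^\pm\sim N(0,(1\pm\sin\eta)I_N)$, so its mean is at least $L\sin\eta\sqrt{N/\pi}$. TE is at least the difference of the means.

**Part 3.** View each pair as a complex number. Direct multiplication shows that $R=G_\to^{-1}G_\leftarrow$ multiplies each pair by $e^{-\mathrm i\eta}$. We construct a Lipschitz function that is sensitive to this rotation.

Let $m=\min\{N,\lfloor1/\eta\rfloor\}$, and let $z\in\mathbb C^m$ collect the first $m$ pairs of $U$. With independent complex Gaussian coefficients $g$ of mean zero and variance one, set
$$\chi(z)=|z|^{-m}\sum_{i_1,\dots,i_m=1}^mg_{i_1\dots i_m}z_{i_1}\cdots z_{i_m},\qquad h=\frac{\chi}{\max\{1,|\chi|\}}.$$
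For fixed $z$, the variable $\chi(z)$ is a standard complex Gaussian, so $\mathbb E_g|h(z)|\ge1/e$. Projection onto the unit disc is a contraction. With $w=\langle z',z\rangle/(|z||z'|)$, it follows that
$$\mathbb E_g|h(z)-h(z')|^2\le2-2\,\mathrm{Re}\,w^m\le2m|1-w|.\tag{1}$$

Take $z'=\rho z+\sigma z''$, where $z''$ is an independent copy of $z$, $\sigma=c_0/\sqrt m\le1/2$ and $\rho=\sqrt{1-\sigma^2}$. Decompose $z''=\alpha z/|z|+z^\perp$ orthogonally over $\mathbb C$, and put $t=\sigma/(\rho|z|)$. Then
$$w=\frac{1+t\alpha}{\sqrt{|1+t\alpha|^2+t^2|z^\perp|^2}},\qquad |1-w|\le4t|\alpha|+2t^2|z^\perp|^2.$$
The inequality is trivial if $t|\alpha|>1/2$. Otherwise it follows from $|1-w/|w||\le2t|\alpha|$ and $1-|w|\le2t^2|z^\perp|^2$.

We have $\mathbb E\,t|\alpha|\le C\sigma/\sqrt m$. If $m=1$, then $z^\perp=0$. If $m\ge2$, then $\mathbb E|z|^{-2}=1/(2m-2)$ and $\mathbb E[|z^\perp|^2\mid z]=2m-2$, so $\mathbb E\,t^2|z^\perp|^2=\sigma^2/\rho^2$. The expectation of (1) is therefore at most $Cc_0$.

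Put $v=T_\rho h$. Averaging over $g$ and $z$ gives $\mathbb E|v|\ge1/e-\sqrt{Cc_0}\ge1/4$ for a small absolute constant $c_0$. Fix $g$ with $\mathbb E_z|v|\ge1/4$. Set $\phi_0=L\sigma\,\mathrm{Re}\,v$ and $\phi_1=0$. This model is $L$-Lipschitz.

Since $T_\rho$ commutes with rotations, $v(e^{\mathrm i\theta}z)=e^{\mathrm im\theta}v(z)$. In particular, the law of $v(z)$ is rotation invariant. As $m\eta\le1$,
$$\mathbb E|\phi_0(U)-\phi_0(RU)|=L\sigma\cdot2\sin\frac{m\eta}2\cdot\frac2\pi\,\mathbb E|v|\ge cL\eta\sqrt m.\tag{2}$$
In the second model,
$$\phi^{G_\to}(X_0,0)=\phi^{G_\leftarrow}(X_1,1)=\tfrac12\phi_0(U),\qquad \phi^{G_\to}(X_1,1)=\tfrac12\phi_0(RU).$$
So the TE is half of the left side of (2), and the distance between the oracles is a quarter of it. Finally, $m\ge c\min\{d,1/\eta\}$. ∎

### B.3 Proof of Theorem 4.1

We drive $U$ and $S(U)$ by the same noise until they merge, and show that the discrepancy in $f$ changes little along the way.

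We may assume $\mathcal I<\infty$. By truncation, mollification and Fatou's lemma, we may also assume that $f$ is smooth and bounded, with bounded derivatives of all orders.

**The flow.** Let $\Theta_t(x)$ solve
$$d\Theta_t=-\nabla V(\Theta_t)\,dt+\sqrt2\,dB_t,\qquad\Theta_0=x,$$
with a single Brownian motion $B$ for all $x$. The noise cancels in the difference of two solutions, so $\nabla^2V\succeq I$ makes $\Theta_t$ an $e^{-t}$-Lipschitz map. Its spatial derivatives solve linear ordinary differential equations, and they have deterministic bounds on bounded time intervals. Hence $f_t=f\circ\Theta_t$ is smooth and bounded, with bounded derivatives, and
$$|\nabla f_t|\le Le^{-t}.\tag{3}$$
Define
$$u_t(x,y)=\mathbb E_B(f_t(x)-f_t(y))^2,\qquad Q(t)=\int u_t(x,Sx)\,d\mu(x).$$
We must bound $Q(0)$. By (3), $Q(t)\le L^2e^{-2t}\,\mathbb E|S(U)-U|^2$. Therefore $M=\sup_{t\ge0}e^t\sqrt{Q(t)}$ is finite.

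**The derivative of $Q$.** Let $\mathcal L=\Delta-\nabla V\cdot\nabla$. The pair $(\Theta_t(x),\Theta_t(y))$ is a diffusion with generator $\mathcal L_x+\mathcal L_y+2\nabla_x\cdot\nabla_y$. Kolmogorov's backward equation gives
$$\tfrac12\partial_tu_t(x,y)=\mathbb E_B\Big[(f_t(x)-f_t(y))\big(\mathcal Lf_t(x)-\mathcal Lf_t(y)\big)+|\nabla f_t(x)-\nabla f_t(y)|^2\Big].\tag{4}$$
The right side grows at most linearly in $(x,y)$, so we may differentiate $Q$ under the integral.

Fix $t$ and the Brownian path, and write
$$w(x)=f_t(x)-f_t(Sx),\quad v=(\nabla f_t)(x),\quad v'=(\nabla f_t)(Sx),\quad s=(\nabla\log r)(Sx).$$
Then $\nabla w=v-J^\top v'$. Integration by parts gives
$$\int w\,\mathcal Lf_t\,d\mu=-\int(v-J^\top v')\cdot v\,d\mu.\tag{5}$$
For the other term, change variables by $S$ first. The function $\tilde w=w\circ S^{-1}$ has gradient $J^{-\top}v-v'$ at the point $Sx$. Thus
$$\int w\,(\mathcal Lf_t)\circ S\,d\mu=\int\tilde w\,r\,\mathcal Lf_t\,d\mu=-\int\big[(J^{-\top}v-v')\cdot v'+w\,s\cdot v'\big]d\mu.\tag{6}$$
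There are no boundary terms in (5) or (6). Indeed, $w$, $\tilde w$, their gradients and $\nabla f_t$ are bounded, $\mathcal Lf_t$ has linear growth, and $\int|\nabla r|\,d\mu\le\sqrt{\mathcal I}$.

Substitute (5) and (6) into the integral of (4). The terms $|v|^2$ and $|v'|^2$ cancel, leaving
$$\tfrac12Q'(t)=\mathbb E_B\int\Big[v'\cdot(J+J^{-\top}-2I)v+w\,s\cdot v'\Big]d\mu.\tag{7}$$

**Integration in time.** By (3), (7) and Cauchy–Schwarz,
$$\tfrac12|Q'(t)|\le\omega L^2e^{-2t}+Le^{-t}\sqrt{\mathcal I\,Q(t)}\le\big(\omega L^2+LM\sqrt{\mathcal I}\big)e^{-2t}.$$
Since $Q(t)\to0$, integrating from $t$ to $\infty$ gives $e^{2t}Q(t)\le\omega L^2+LM\sqrt{\mathcal I}$. Taking the supremum yields $M^2\le\omega L^2+LM\sqrt{\mathcal I}$. Hence
$$\sqrt{Q(0)}\le M\le L(\sqrt\omega+\sqrt{\mathcal I}).\qquad∎$$

### B.4 Proof of Theorem 4.2

Put $\hat F=\hat G\circ F_0$ and $S=\hat F^{-1}\circ F_1$. Then $\|\nabla\hat F-I\|_{\rm op}\le4\eta+3\eta^2\le4.3\eta\le0.43$. The Jacobian of $S$ at $u$ is $J=\nabla\hat F(Su)^{-1}\nabla F_1(u)$, so
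$$\|J-I\|_{\rm op}\le\frac{5.3\eta}{0.57},\qquad\|J^{-1}-I\|_{\rm op}\le\frac{5.3\eta}{0.9}.$$
It follows that $\omega\le16\eta$. The map $\hat F$ sends $S(U)$ to $X_1$ and $U$ to $\hat G(X_0)$. Therefore $r=(p_1/\hat p_1)\circ\hat F$, and $\sqrt{\mathcal I}\le1.43\varepsilon$.

The functions $g_0=\phi_0\circ F_0$ and $g_1=\phi_1\circ\hat F$ are $1.43L$-Lipschitz. By Theorem 4.1, the errors $e_a=g_a(SU)-g_a(U)$ satisfy
$$\|e_a\|_2\le1.43L(4\sqrt\eta+1.43\varepsilon)\le\delta.$$
Since $X_1=\hat F(SU)$ and $\hat G^{-1}X_1=F_0(SU)$,
$$\begin{aligned}\phi^{\hat G}(X_0,0)&=\pi_0g_0(U)+\pi_1g_1(U),\\ \phi^{\hat G}(X_1,1)&=\pi_0g_0(SU)+\pi_1g_1(SU),\\ \phi^G(X_a,a)&=\pi_0g_0(U)+\pi_1g_1(SU).\end{aligned}$$
Consequently $\mathrm{TE}(\phi^{\hat G})=\mathbb E|\pi_0e_0+\pi_1e_1|\le\delta$, and
$$\|\phi^{\hat G}-\phi^G\|_2^2=\pi_0\pi_1^2\|e_1\|_2^2+\pi_1\pi_0^2\|e_0\|_2^2\le\delta^2/4.$$

If $\varepsilon=0$, then $r\equiv1$, so $S(U)-U$ has mean zero. The Poincaré inequality gives $\mathbb E|S(U)-U|^2\le\mathbb E|J-I|^2\le C\eta^2d$. Hence $\|e_a\|_2\le CL\eta\sqrt d$, which proves the last claim. ∎

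### B.5 Proof of Theorem 4.4

We first construct an operator that depends only on $P_a$ but imitates composition with $F_a$. For a polynomial $p$ of degree at most $D$, define
$$K_ap(x)=\mathbb E\,p(x+W+\mathrm iZ),\qquad W\sim P_a,\ Z\sim\gamma\text{ independent}.$$
This operator commutes with derivatives, and $I-K_a$ lowers the degree. Hence $K_a^{-1}=\sum_{k=0}^D(I-K_a)^k=\sum_j\beta_jK_a^j$. Every nonconstant monomial in $U+\mathrm iZ$ has mean zero, so
$$\mathbb E\,K_ap(U)=\mathbb E\,p(F_a(U)).\tag{8}$$

**Lemma B.1.** *If $q=K_ap$, then $\|p\circ F_a-q\|_\gamma\le\zeta\sqrt{\mathrm{Var}_\gamma q}$, where $\zeta=\eta(4D)^{D/2}$.*

*Proof.* Let $\Delta_k=\|(\nabla^kp)\circ F_a-\nabla^kq\|_\gamma$. The tensor inside the norm has mean zero, by (8) applied to the derivatives of $p$. Its gradient is
$$\nabla F_a^\top\big[(\nabla^{k+1}p)\circ F_a-\nabla^{k+1}q\big]+(\nabla F_a^\top-I)\nabla^{k+1}q,$$
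where the matrices act on the last index. The Poincaré inequality, summed over entries, gives
$$\Delta_k\le2\Delta_{k+1}+\eta\|\nabla^{k+1}q\|_\gamma.$$
For $k=D$ the tensor is constant, so $\Delta_D=0$. Therefore
$$\Delta_0\le\eta\sum_{k=1}^D2^{k-1}D^{k/2}\sqrt{\mathrm{Var}_\gamma q}\le\zeta\sqrt{\mathrm{Var}_\gamma q}.\qquad∎$$

Our hypotheses give $D\ge64$, $BL/\tau\le\sqrt D/8$ and $\zeta\le D^{-D}$. It suffices to prove, for each $a$, that
$$\mathbb E|\bar\xi(X_a)-\phi_b(X_b)|\le\tau.\tag{9}$$
Indeed, (9) bounds the error of $\hat\phi$ in group $a$ by $\pi_b\tau$, and both conclusions follow because $\phi^G$ is fair. Let $\xi^*(x)$ be the mean of $\xi(x)$ over a block. We bound the bias and the sampling error by $\tau/2$ each.

**Case (a), bias.** Let $f=\phi_b\circ F_b$, which is $2L$-Lipschitz with values in $[0,1]$. By independence, $\xi^*=K_a^{-1}\hat q$, where
$$\hat q=\sum_{|\alpha|\le D}\mathbb E\big[\phi_b(W')\,K_b^{-1}H_\alpha(W')\big]H_\alpha.$$
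For any $q$ of degree at most $D$ with $\|q\|_\gamma=1$, Lemma B.1 gives
$$\langle\hat q-f,q\rangle_\gamma=\langle f,(K_b^{-1}q)\circ F_b-q\rangle_\gamma\le\zeta.$$
Thus $\|\hat q-\Pi_{\le D}f\|_\gamma\le\zeta$ and $\|\hat q\|_\gamma\le2$. A second use of the lemma gives
$$\|\xi^*\circ F_a-f\|_\gamma\le2\zeta+\zeta+2L/\sqrt D\le\tau/2.$$

**Case (a), sampling error.** Each feature is a $2$-Lipschitz function of $U$ with mean in $[-1,1]$. By Gaussian concentration, its $L^{4D}$ norm is at most $C\sqrt D$. The formula for $H_\alpha$ and Hölder's inequality then bound the $L^4$ norms of $\hat\Psi_{a,\alpha}(X_a)$ and $\hat\Psi_{b,\alpha}(W')$ by $(CD)^{2D}$. There are at most $(d+1)^D$ indices $\alpha$. Hence
$$\mathbb E|\bar\xi(X_a)-\xi^*(X_a)|\le(d+1)^D(CD)^{4D}/\sqrt n\le\tau/2.$$

**Case (b), bias.** Put $p=\Pi_{\le D}\phi_b$ and $q=K_bp$. Cauchy–Schwarz gives $\mathbb E|\phi_b(X_b)-p(X_b)|\le BL/\sqrt D$. Together with (8), it also gives, for $k\ge1$,
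$$|\mathbb E\nabla^kq(U)|=|\mathbb E\nabla^kp(X_b)|\le B\|\nabla^kp\|_\gamma\le BLD^{k/2}.$$
Thus $\mathrm{Var}_\gamma q\le B^2L^2e^D$. By Lemma B.1, both $p\circ F_b$ and $(K_a^{-1}q)\circ F_a$ are within $\zeta BLe^{D/2}$ of $q$. Therefore
$$\mathbb E|K_a^{-1}K_bp(X_a)-\phi_b(X_b)|\le BL/\sqrt D+2\zeta BLe^{D/2}\le\tau/4.\tag{10}$$

We now compare $K_a^{-1}K_bp$ with $\xi^*$. Put $\lambda_j=\sqrt{j+2}$ and $M_j(x)=(x+W'+W_1+\dots+W_j)/\lambda_j$. The formula for $H_\alpha$ implies
$$\mathbb E\,H_\alpha(y+\mathrm i\sqrt{j+1}\,Z)=\lambda_j^{|\alpha|}H_\alpha(y/\lambda_j).$$
Consequently
$$K_a^{-1}K_bp(x)=\sum_j\beta_j\,\mathbb E\sum_{k\le D}\lambda_j^k(\Pi_k\phi_b)(M_j(x)),$$
whereas
$$\xi^*(x)=\sum_j\beta_j\,\mathbb E\sum_lc_{jl}(T_{\rho_l}\phi_b)(M_j(x)).$$
Let $\rho=\rho_D=D^{-3D}$. The Lagrange formula gives
$$\sum_l|c_{jl}|\le\sum_l\frac{\lambda_j^D(D/\rho)^D}{l!\,(D-l)!}\le\Big(\frac{2e\lambda_j}\rho\Big)^D\le\Big(\frac D\rho\Big)^D.$$
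The operator $\sum_lc_{jl}T_{\rho_l}$ multiplies Hermite degree $k\le D$ by exactly $\lambda_j^k$. It multiplies each higher degree by a number of modulus at most $(D/\rho)^D\rho^{D+1}=D^{-2D}$. Since $\|\phi_b\|_\gamma\le1$, the two functions evaluated at $M_j(x)$ above differ by at most $D^{-2D}$ in $L^2(\gamma)$.

The tuple $(X_a,W',W_1,\dots,W_j)$ has a density relative to $\gamma^{\otimes(j+2)}$ whose $L^2$ norm is at most $B^{j+2}$. Under that reference measure, $M_j$ has law $\gamma$. Using Cauchy–Schwarz and $\sum_j|\beta_j|\le2^{D+1}$, we obtain
$$\mathbb E|\xi^*(X_a)-K_a^{-1}K_bp(X_a)|\le2^{D+1}B^{D+2}D^{-2D}\le D^{-D}\le\tau/4.$$
With (10), the bias is at most $\tau/2$.

**Case (b), sampling error.** We have $|\xi|\le2^{D+1}(D/\rho)^D\le D^{4D^2}$. The sampling error is therefore at most $D^{4D^2}/\sqrt n\le\tau/2$. This proves (9) in both cases. ∎
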